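\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{algorithm}{Algorithm}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Bb}{{\cal B}}

\title{Non-trivial well-supported Nash equilibria \\
  in polynomial time \\ for any fixed number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\thispagestyle{plain}

\begin{abstract}
In an $\varepsilon$-well-supported Nash equilibrium, every pure strategy
that a player uses earns within $\varepsilon$ of her best response.
With payoffs in $[0,1]$, every strategy profile qualifies for
$\varepsilon=1$. For two players, $\varepsilon=1/2+\delta$ is achievable
in polynomial time for every fixed $\delta>0$, but to our knowledge no
polynomial-time algorithm with a constant below~$1$ was known for three.
We give a deterministic algorithm that, for every fixed number~$k$ of
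players, achieves $\varepsilon=1-2^{-O(k^2)}$ in polynomial time,
whatever the number of pure strategies. For three players we achieve
$\varepsilon=19/20$. The general algorithm also handles graphical games
of fixed in-degree with any number of players, where it guarantees a
constant below~$1$ to all but an arbitrarily small fixed fraction of the
players. In polymatrix games of maximum degree~$\Delta$ we guarantee
$1-1/(10(\Delta+1))$ to all players. Assuming the exponential time
hypothesis for PPAD, the distance from~$1$ that can be achieved in
polynomial time shrinks at least exponentially with~$k$.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium is PPAD-hard already for two
players~\cite{DGP09,CDT09}, and so one would like to know how close to
an equilibrium a polynomial-time algorithm can get. Let all payoffs lie
in $[0,1]$. In an \emph{$\varepsilon$-Nash equilibrium}, the mixed
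strategy of each player earns within~$\varepsilon$ of her best response.
In an \emph{$\varepsilon$-well-supported Nash equilibrium}, the same is
required of every pure strategy that she plays with positive
probability. Both conditions are vacuous for $\varepsilon=1$.

For the weaker notion, non-trivial guarantees are known for every fixed
number~$k$ of players. A $(1-1/k)$-Nash equilibrium is easy to
find~\cite{BGR08,HRS08}. Better bounds are available for two
players~\cite{LL26} and for large~$k$~\cite{TDF26}. Deng et
al.~\cite{DLWZ26} showed, assuming the exponential time hypothesis for
PPAD, that no single constant below~$1$ works for all~$k$.

For the stronger notion, the known constant guarantees concern two
players or few pure strategies. Kontogiannis and Spirakis~\cite{KS10}
obtained $2/3$ for bimatrix games. Czumaj, Fasoulakis and
Jurdzi\'nski~\cite{CFJ14} obtained $1/2+\delta$ for symmetric bimatrix
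games, and Deligkas, Fasoulakis and Markakis~\cite{DFM23} extended that
bound to all bimatrix games. Deligkas et al.~\cite{DFHM23,DFHM24}
determined the thresholds of tractability for graphical and polymatrix
games with two pure strategies per player. For games with three players
and arbitrarily many pure strategies, even symmetric ones, we know of no
earlier polynomial-time algorithm for any constant $\varepsilon<1$.

In this paper we give such an algorithm for every fixed number of
players. All our algorithms are deterministic, and none of our
guarantees depends on the number of pure strategies.
\begin{itemize}
\item
  For every fixed~$k$, a $(1-2^{-O(k^2)})$-well-supported Nash
  equilibrium of a $k$-player game can be computed in polynomial time
  (Corollary~\ref{cor:normal}).
\item
  More generally, fix~$d$ and~$m$, and consider graphical games with any
  number of players, in which the payoff of each player depends on~$d$
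  others. In polynomial time we can meet the well-supported condition,
  with a constant $\varepsilon(d,m)<1$, for all but a $1/m$ fraction of
  the players (Theorem~\ref{thm:main}).
\item
  In polynomial time we can achieve $\varepsilon=19/20$ in three-player
  games (Theorem~\ref{thm:three}), and
  $\varepsilon=1-1/(10(\Delta+1))$ in polymatrix games of maximum
  degree~$\Delta$ (Theorem~\ref{thm:poly}). Here no player is exempt.
\item
  Assuming the exponential time hypothesis for PPAD, there is $c>0$ such
  that for all large~$k$, polynomial time does not suffice for
  $\varepsilon=1-2^{-ck}$ in $k$-player games (Theorem~\ref{thm:lower}).
\end{itemize}
We do not close the gap between $k$ and $k^2$ in the exponent, and we do
not know whether a constant guarantee is possible in graphical games of
fixed in-degree without exempting any players.

Our starting point is the pair of sufficient conditions isolated
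in~\cite{CFJ14}. A player has regret at most $1-\eta$ on her whole
support if her opponents \emph{prevent her from exceeding} the payoff
$1-\eta$, or if her strategy \emph{well supports} the payoff~$\eta$.
With two players the first condition is a linear program. With three it
is a question about the minmax value against two independent opponents,
which is NP-hard to compute~\cite{BCIKMP10,HHMS08}. Nor can we rely on
enumerating small supports: no constant support size suffices for any
$\varepsilon<1$, even with two players~\cite{AHLNVW15}.

Our general algorithm therefore never searches for strategies that hold
a player down. It only tests \emph{forecasts} of what her opponents will
do. If a player has a pure strategy that earns almost~$1$ against her
forecast, we commit her to it and correct the forecasts of the others.
When no further player can be committed, each remaining player is held
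down by her own forecast. We call the outcome a \emph{draft}. Its defect
is that a committed player may have relied on a forecast about an
opponent who was later committed to something else.

The main technical result (Theorem~\ref{thm:bundle}) removes this
reliance for one opponent at a time. We let a no-regret learner choose
the forecasts about that opponent, with the aim of hurting the committed
player. The drafts produced in response are then good, on average,
against every fixed pure strategy of the opponent. In particular, they
are good on average against the strategies that the opponent plays in
those very drafts. Hence there are two drafts, each of which can use the
other in place of its forecast. Applying this step recursively to~$d$
opponents leaves $2^d$ drafts whose committed players rely only on each
other's pure strategies and on those of players who are held down. We
output the mixture of these drafts. Since their number is constant, both
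sufficient conditions survive the mixing up to a constant factor.

Several ingredients have precedents. Running multiplicative weights
against best responses is due to Freund and Schapire~\cite{FS99}, and
nested learners appear in the swap-regret algorithms
of~\cite{DDFG24,PR24}. Fixing players one by one and letting the rest
mix is the pattern of the two-strategy algorithms
in~\cite{DFHM23,DFHM24}. Our three-player algorithm uses saddle points
as in~\cite{CDFFJS19,DFM23}. Our lower bound is a one-round variant of
the amplification of Deng et al.~\cite{DLWZ26}, applied to a theorem of
Rubinstein~\cite{Rub16}.

\section{Preliminaries}

There are $k\geq 2$ players, each with the set of \emph{pure strategies}
$[n]=\{1,\dots,n\}$, where $n\geq 2$. Strategy sets of different sizes
can be padded with duplicates. A \emph{mixed strategy} is a probability
distribution~$z$ on $[n]$, and $\supp(z)$ is its support. We identify a
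pure strategy with the distribution concentrated on it. A
\emph{profile} $x=(x_1,\dots,x_k)$ lists one mixed strategy per player.
Inequalities between vectors are coordinatewise.

\begin{definition}[Graphical game]
  In a \emph{graphical game of in-degree~$d$}, where $1\leq d<k$, each
  player~$p$ has a list $p[1],\dots,p[d]$ of distinct other players and
  a rational payoff function $u_p:[n]\times[n]^d\to[0,1]$, given as a
  table. She receives $u_p(a,b_1,\dots,b_d)$ if she plays~$a$ and each
  $p[i]$ plays~$b_i$. Her \emph{loss} is $\ell_p=1-u_p$.
  A \emph{$k$-player game} (in normal form) is the case $d=k-1$.
\end{definition}

A \emph{scenario} for~$p$ is a tuple $w=(w_1,\dots,w_d)$ of mixed
strategies. We write $u_p(a,w)$ and $\ell_p(a,w)$ for the expected
payoff and loss of~$a$ when the $b_i$ are drawn independently from
the~$w_i$. A profile~$x$ determines the scenario
$(x_{p[1]},\dots,x_{p[d]})$, and for that scenario we write $u_p(a,x)$
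and $\ell_p(a,x)$.

\begin{definition}[Approximate well-supported Nash equilibrium]
  Player~$p$ is \emph{$\varepsilon$-satisfied} in a profile~$x$ if
  \[
  u_p(b,x)-u_p(a,x)\leq\varepsilon
  \qquad\text{for all } a\in\supp(x_p) \text{ and } b\in[n].
  \]
  The profile is an \emph{$\varepsilon$-well-supported Nash equilibrium}
  if all players are $\varepsilon$-satisfied.
\end{definition}

Exempting a small fraction of the players gives the well-supported
version of the weak approximate equilibria of~\cite{BPR16,Rub16}.

\begin{definition}[Containing a scenario]
  A profile~$x$ \emph{$\alpha$-contains} a scenario~$w$ for
  player~$p$ if $x_{p[i]}\geq\alpha w_i$ for all $i=1,\dots,d$.
\end{definition}

\begin{proposition}
  \label{prop:contain}
  If $x$ $\alpha$-contains the scenario~$w$ for~$p$, then for every
  $a\in[n]$ we have $u_p(a,x)\geq\alpha^d u_p(a,w)$ and
  $\ell_p(a,x)\geq\alpha^d\ell_p(a,w)$.
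\end{proposition}

\begin{proof}
  The probability of each tuple $(b_1,\dots,b_d)$ under~$x$ is at least
  $\alpha^d$ times its probability under~$w$, and both $u_p$ and
  $\ell_p$ are non-negative.
  \qed
\end{proof}

\section{Computing well-supported equilibria with many players}
\label{sec:main}

In this section and the next, fix a graphical game of in-degree~$d$ and
an integer $m\geq 1$. Running times treat $d$ and~$m$ as constants. Set
\[
\theta=\frac{1}{2^{d+3}m},\qquad
\alpha=\frac{1}{2^d(2dm+1)},\qquad
\eta=2^{-d^2}(8dm)^{-(d+1)}.
\]
These satisfy
\begin{equation}
  \label{eq:eta}
  \alpha^d\theta=\frac{2^{-d^2}}{8m(4dm+2)^d}\geq\eta.
\end{equation}
A player is a \emph{hub} if she appears in the lists of more than $2dm$
players, and she is \emph{ordinary} otherwise. The lists have $dk$
entries in total, so there are fewer than $k/(2m)$ hubs.

\subsection{Scenarios that prevent exceeding a payoff}

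The first definition in this subsection and the first in the next adapt
those of~\cite{CFJ14} to several opponents.

\begin{definition}[Preventing exceeding payoffs]
  A scenario or profile~$w$ \emph{prevents $p$ from exceeding}~$v$ if
  $u_p(b,w)\leq v$ for all $b\in[n]$.
\end{definition}

\begin{proposition}
  \label{prop:pe}
  If a profile prevents~$p$ from exceeding~$v$, then $p$ is
  $v$-satisfied in it.
\end{proposition}

\begin{proof}
  The expected payoffs of all her pure strategies lie in $[0,v]$.
  \qed
\end{proof}

Such a player may use any strategy at all, so she can help to hold other
players down. A draft records a set of players who can do this for one
another while everybody else plays a pure strategy.

\begin{definition}[Draft]
  A \emph{draft} consists of
  \begin{itemize}
  \item a pure strategy $a_p$ for every player~$p$;
  \item a set $F$ of ordinary players, called \emph{free}, the players
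    outside~$F$ being called \emph{committed}; and
  \item for every $p\in F$, a scenario $w^p$ that prevents~$p$ from
    exceeding $1-\theta$, such that $w^p_i=a_{p[i]}$ whenever $p[i]$ is
    committed.
  \end{itemize}
\end{definition}

When there are several drafts, we write $a^\omega_p$, $F^\omega$ and
$w^{\omega,p}$ for the components of draft~$\omega$.

\subsection{Bundles that well support a payoff}

\begin{definition}[Well supporting payoffs]
  A profile~$x$ \emph{well supports $v$ for~$p$} if $u_p(a,x)\geq v$
  for all $a\in\supp(x_p)$.
\end{definition}

\begin{proposition}
  \label{prop:ws}
  If a profile well supports~$v$ for~$p$, then $p$ is $(1-v)$-satisfied
  in it.
\end{proposition}

\begin{proof}
  No pure strategy earns more than~$1$.
  \qed
\end{proof}

We want each committed player to do well in some scenario assembled from
the pure strategies of a few drafts. While that scenario is under
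construction, some of its entries are left open and marked by~$*$.

\begin{definition}[Bundle]
  Let $0\leq j\leq d$. A \emph{bundle of depth~$j$} is a sequence of
  $2^j$ drafts, together with a \emph{witness}
  $v^{\omega,p}\in([n]\cup\{*\})^d$ for every draft~$\omega$ in the
  sequence and every ordinary player~$p$ committed in~$\omega$. The
  witnesses must satisfy two conditions:
  \begin{itemize}
  \item if $i\leq j$, then $v^{\omega,p}_i\neq *$;
  \item if $v^{\omega,p}_i\neq *$, then
    $v^{\omega,p}_i=a^{\omega'}_{p[i]}$ for some draft $\omega'$ in the
    sequence.
  \end{itemize}
\end{definition}

\begin{definition}[Forecast, cost]
  A \emph{forecast of depth~$j$} is an array~$y$ of mixed strategies
  $y_{p,i}$, one for every player~$p$ and every~$i$ with $j<i\leq d$.
  If $v$ is a witness of~$p$, then $v[y]$ is the scenario obtained by
  replacing each entry $v_i=*$ by~$y_{p,i}$. For a bundle~$\Bb$ and a
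  forecast~$y$ of depth~$j$, the \emph{cost} of~$p$ is
  \[
  \cost_p(\Bb,y)=2^{-j}\sum_\omega
  \ell_p\big(a^\omega_p,\,v^{\omega,p}[y]\big),
  \]
  where the sum is over the drafts in which $p$ has a witness.
\end{definition}

Every cost lies in $[0,1]$. A forecast of depth~$d$ is empty, and in
that case we write $\cost_p(\Bb)$. Our main technical result is that
cheap bundles can be found efficiently.

\begin{theorem}
  \label{thm:bundle}
  Let $d$ and $m$ be fixed. Given a forecast~$y$ of depth~$j$, where
  $0\leq j\leq d$, one can compute in polynomial time a bundle~$\Bb$ of
  depth~$j$ such that
  \[
  \sum_{p=1}^k\cost_p(\Bb,y)\leq\Big(1+\frac jd\Big)\theta k.
  \]
\end{theorem}
We prove it in Section~\ref{sec:proof}.

Let $\Bb$ be a bundle of depth~$d$. For a draft~$\omega$ and a
player~$q$, form a list of strategies as follows. It always contains
$a^\omega_q$. If $q$ is free in~$\omega$, it also contains
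$w^{\omega,p}_i$ for every pair $(p,i)$ with $p\in F^\omega$ and
$p[i]=q$. Free players are ordinary, so the list has at most $2dm+1$
entries. Let $x^\omega_q$ be the average of the list. The \emph{mixture}
of~$\Bb$ is the profile~$x$ given by
$x_q=2^{-d}\sum_\omega x^\omega_q$.

\begin{proposition}
  \label{prop:mixture}
  Let $x$ be the mixture of a bundle~$\Bb$ of depth~$d$, and let $p$ be
  an ordinary player with $\cost_p(\Bb)\leq 2^{-d-1}$. Then $x$ prevents
  $p$ from exceeding $1-\eta$, or it well supports~$\eta$ for~$p$.
\end{proposition}

\begin{proof}
  We have $x_q\geq\alpha z$ for every strategy~$z$ in any list of~$q$.
  It follows that $x$ $\alpha$-contains every witness. It also
  $\alpha$-contains every scenario $w^{\omega,p}$: the entry
  $w^{\omega,p}_i$ was put in the list of $p[i]$ if that player is free
  in~$\omega$, and it equals $a^\omega_{p[i]}$ otherwise.

  Suppose that $p$ is free in some draft~$\omega$. By
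  Proposition~\ref{prop:contain} and~(\ref{eq:eta}), every $b\in[n]$
  satisfies
  \[
  \ell_p(b,x)\geq\alpha^d\ell_p(b,w^{\omega,p})\geq\alpha^d\theta
  \geq\eta.
  \]

  Otherwise $p$ is committed in all drafts, and $\supp(x_p)$ consists of
  the strategies~$a^\omega_p$. For each~$\omega$ we have
  $\ell_p(a^\omega_p,v^{\omega,p})\leq 2^d\cost_p(\Bb)\leq 1/2$, and so
  \[
  u_p(a^\omega_p,x)\geq\alpha^d u_p(a^\omega_p,v^{\omega,p})
  \geq\alpha^d/2\geq\eta,
  \]
  again by Proposition~\ref{prop:contain} and~(\ref{eq:eta}).
  \qed
\end{proof}

\subsection{The algorithm for graphical and normal-form games}

\begin{algorithm}
  \label{alg:main}
  The input is a graphical game of in-degree~$d$ and an integer
  $m\geq 1$.
  \begin{enumerate}
  \item
    Use Theorem~\ref{thm:bundle} with $j=d$ to compute a bundle~$\Bb$
    such that $\sum_p\cost_p(\Bb)\leq 2\theta k$.
  \item
    Output the mixture of~$\Bb$.
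    \qed
  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{thm:main}
  For all fixed $d$ and~$m$, Algorithm~\ref{alg:main} runs in polynomial
  time. Given a graphical game of in-degree~$d$ with $k$ players, it
  returns a profile in which fewer than $k/m$ players fail to be
  $(1-\eta)$-satisfied, where $\eta=2^{-d^2}(8dm)^{-(d+1)}$.
\end{theorem}

\begin{proof}
  At most $2^{d+1}\cdot 2\theta k=k/(2m)$ players have cost above
  $2^{-d-1}$, and fewer than $k/(2m)$ players are hubs. All the others
  are $(1-\eta)$-satisfied by Propositions~\ref{prop:pe},
  \ref{prop:ws} and~\ref{prop:mixture}.
  \qed
\end{proof}

\begin{corollary}
  \label{cor:normal}
  For every fixed $k\geq 2$, a $(1-\eta_k)$-well-supported Nash
  equilibrium of any $k$-player game can be computed in polynomial time,
  where
  \[
  \eta_k=2^{-(k-1)^2}(8k^2)^{-k}.
  \]
\end{corollary}

\begin{proof}
  Take $d=k-1$ and $m=k$. Then $\eta\geq\eta_k$, and the number of
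  players who are not $(1-\eta)$-satisfied is less than~$1$.
  \qed
\end{proof}

\begin{remark}
  Suppose that the $k$-player game is symmetric, that is, all players
  have the same payoff function and it is invariant under permuting the
  opponents. Then the output can be made symmetric too. Let $x$ be the
  profile above and let $z=\frac1k\sum_p x_p$. The profile
  $(z,\dots,z)$ $(1/k)$-contains the scenario of each player in~$x$. If
  $x$ prevents some player from exceeding $1-\eta_k$, then $(z,\dots,z)$
  prevents everybody from exceeding $1-k^{1-k}\eta_k$. Otherwise, by
  Proposition~\ref{prop:mixture}, it well supports $k^{1-k}\eta_k$ for
  everybody. In both cases it is a $(1-k^{1-k}\eta_k)$-well-supported
  Nash equilibrium.
\end{remark}

\section{Proof of Theorem~\ref{thm:bundle}}
\label{sec:proof}

The proof is by induction on the depth. We need the standard guarantee
of the multiplicative weights method; see~\cite{AHK12}.

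\begin{lemma}[Multiplicative weights]
  \label{lem:mw}
  Let $0<\beta\leq 1/2$ and $h^1,\dots,h^T\in[0,1]^n$. Let $z^t$ be the
  distribution on $[n]$ in which $z^t(b)$ is proportional to
  $\prod_{s<t}(1+\beta h^s(b))$. Then for every $b\in[n]$,
  \[
  \sum_{t=1}^T\langle z^t,h^t\rangle
  \geq(1-\beta)\sum_{t=1}^T h^t(b)-\frac{\ln n}{\beta}.
  \]
\end{lemma}

We take $\beta=\theta/(3d)$ and $T=\lceil\beta^{-2}\ln n\rceil$. By a
\emph{learner} we mean the following procedure. In round~$t$ it
announces~$z^t$, receives a vector $g^t\in[0,1]^n$, and obtains~$h^t$ by
rounding the entries of~$g^t$ down to multiples of~$\beta$. Since
$h^t(b)\leq g^t(b)\leq h^t(b)+\beta$, Lemma~\ref{lem:mw} gives
\begin{equation}
  \label{eq:regret}
  \frac1T\sum_{t=1}^T g^t(b)
  \leq\frac1T\sum_{t=1}^T\langle z^t,g^t\rangle+\frac{\theta}{d}
  \qquad\text{for all } b\in[n].
\end{equation}
This holds for every sequence of vectors, so $g^t$ may depend on~$z^t$.

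\paragraph{Depth zero.}
We construct a single draft. Initially $a_p=1$ for all~$p$, and $F$ is
the set of ordinary players. At any moment, for $p\in F$, let $v^p$ be
the vector whose $i$-th entry is~$*$ if $p[i]\in F$, and $a_{p[i]}$
otherwise. As long as there are $p\in F$ and $b\in[n]$ with
$\ell_p(b,v^p[y])<\theta$, we set $a_p=b$, record the current~$v^p$ as
the witness of~$p$, and remove $p$ from~$F$.

The strategy of a player outside~$F$ never changes, so the recorded
witnesses are valid. When the process stops, we put $w^p=v^p[y]$ for
each remaining $p\in F$. By the stopping rule, $w^p$ prevents $p$ from
exceeding $1-\theta$, and by construction it agrees with the pure
strategies of the committed players. We thus have a bundle of depth~$0$
in which every player has cost at most~$\theta$.

\paragraph{From depth $j-1$ to depth $j$.}
Let $y$ be a forecast of depth $j\geq 1$. We start one new learner for
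each player, and in rounds $t=1,\dots,T$ we do the following.
\begin{enumerate}
\item
  The learner of each player~$p$ announces~$z^t_p$. We extend~$y$ to a
  forecast~$y^t$ of depth $j-1$ by setting $y^t_{p,j}=z^t_p$.
\item
  We recursively compute a bundle~$\Bb_t$ of depth $j-1$ for~$y^t$.
\item
  For each~$p$ and each $b\in[n]$, we let $g^t_p(b)$ be the cost of~$p$
  in~$\Bb_t$ when the entry $y^t_{p,j}$ of the forecast is replaced
  by~$b$. We pass $g^t_p$ to the learner of~$p$.
\end{enumerate}
The cost of~$p$ is an affine function of the mixed strategy $y^t_{p,j}$,
because this strategy fills at most one entry of each witness. Hence
$\langle z^t_p,g^t_p\rangle=\cost_p(\Bb_t,y^t)$, and the induction
hypothesis gives
\begin{equation}
  \label{eq:ind}
  \sum_p\langle z^t_p,g^t_p\rangle
  \leq\Big(1+\frac{j-1}{d}\Big)\theta k
  \qquad\text{for all } t.
\end{equation}

Let $b^t_p$ be the pure strategy of player $p[j]$ in the first draft
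of~$\Bb_t$. For $s,t\in\{1,\dots,T\}$, not necessarily distinct, we form
$\Bb_{s,t}$ by concatenating a copy of~$\Bb_s$ and a copy of~$\Bb_t$.
Wherever a witness of a player~$p$ has~$*$ in position~$j$, we write
$b^t_p$ if the witness belongs to the first copy, and $b^s_p$ if it
belongs to the second. Each new entry is a pure strategy of $p[j]$ in
one of the $2^j$ drafts, and no~$*$ remains in positions $1,\dots,j$.
So $\Bb_{s,t}$ is a bundle of depth~$j$, and
\[
\cost_p(\Bb_{s,t},y)=\tfrac12\big(g^s_p(b^t_p)+g^t_p(b^s_p)\big).
\]
We average over all pairs, apply~(\ref{eq:regret}) with $b=b^s_p$, and
then use~(\ref{eq:ind}):
\begin{align*}
  \frac{1}{T^2}\sum_{s,t}\sum_p\cost_p(\Bb_{s,t},y)
  &=\sum_p\frac1T\sum_s\Big(\frac1T\sum_t g^t_p(b^s_p)\Big)\\
  &\leq\sum_p\Big(\frac1T\sum_t\langle z^t_p,g^t_p\rangle
    +\frac\theta d\Big)
  \;\leq\;\Big(1+\frac jd\Big)\theta k.
\end{align*}
The cheapest of the $T^2$ bundles $\Bb_{s,t}$ therefore meets the bound,
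and we return it.

\paragraph{Running time.}
The recursion has depth at most~$d$ and branching $T=O(\log n)$, so it
makes $O(\log^d n)$ calls. Apart from its recursive calls, each call
performs polynomially many evaluations of expected losses, each a sum of
at most $n^d$ terms. Because of the rounding, every weight of a learner
is a product of at most~$T$ numbers from a fixed finite set of
rationals. Thus the forecast entries created by the recursion have
$O(\log n)$ bits, and all numbers involved have polynomial length.
\qed

\section{Better guarantees for two classes of games}

\subsection{Three-player games}

In this subsection the arguments of~$\ell_p$ are listed in the order of
the players. We call a player \emph{capped} in a profile if it prevents
her from exceeding $4/5$, and \emph{supported} if it well supports $1/5$
for her.

\begin{lemma}
  \label{lem:three}
  Given a three-player game and a player~$r$, one can compute in
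  polynomial time either a $(19/20)$-well-supported Nash equilibrium, or
  a profile~$\pi^r$ in which, of the two players other than~$r$, one is
  capped and the other is capped or supported.
\end{lemma}

\begin{proof}
  Assume that $r=3$. Let $G=\{a\in[n]^3:\ell_3(a)\leq 1/5\}$, and for
  $a\in G$ and $b\in[n]$ let
  \[
  M(a,b)=\ell_1(a_1,a_2,b)+\ell_2(a_1,a_2,b).
  \]
  First we search for $a,a'\in G$, possibly equal, with
  $M(a,a'_3)+M(a',a_3)\leq 4/5$. If they exist, let each player~$p$ mix
  $a_p$ and~$a'_p$ equally. The strategy $a_1$ earns at least $1/5$
  against $(a_2,a'_3)$, the strategy $a_2$ earns at least $1/5$ against
  $(a_1,a'_3)$, and $a_3$ earns at least $4/5$ against $(a_1,a_2)$. The
  same holds with $a$ and~$a'$ exchanged. All these scenarios are
  $(1/2)$-contained in the profile, which therefore well supports $1/20$
  for everybody. We return it.

  If there is no such pair, then some mixed strategy~$z$ of player~$3$
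  satisfies
  \begin{equation}
    \label{eq:z}
    M(a,z)>2/5\qquad\text{for all } a\in G.
  \end{equation}
  Indeed, otherwise $G$ is non-empty, and the minimax theorem gives a
  distribution on~$G$ under which $M(a,b)$ has expectation at most $2/5$
  for every~$b$. For two independent samples $a,a'$ from it,
  $M(a,a'_3)+M(a',a_3)$ would have expectation at most $4/5$. We
  find~$z$ by linear programming, and we compute
  \[
  v_1=\max_{y_2}\min_{a_1}\ell_1(a_1,y_2,z),\qquad
  v_2=\max_{y_1}\min_{a_2}\ell_2(y_1,a_2,z).
  \]
  If both values are at least $1/5$, then the two maximizers and~$z$
  form a profile in which players $1$ and~$2$ are capped.

  Otherwise, say $v_1<1/5$. Let $(y_1,y_2)$ be a saddle point of
  $\ell_1(\cdot,\cdot,z)$, with player~$1$ minimizing. Every strategy in
  $\supp(y_1)$ has loss~$v_1$ against $(y_2,z)$, so player~$1$ is
  supported in $(y_1,y_2,z)$. If player~$2$ is capped there, we return
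  this profile as~$\pi^3$. If not, some $a_2$ has
  $\ell_2(y_1,a_2,z)<1/5$. Since also $\ell_1(y_1,a_2,z)\leq v_1<1/5$,
  some $a_1$ satisfies
  \[
  \ell_1(a_1,a_2,z)+\ell_2(a_1,a_2,z)<2/5.
  \]
  By~(\ref{eq:z}), no triple in~$G$ begins with $(a_1,a_2)$. Hence
  player~$3$ is capped in $(a_1,a_2,z)$, while players $1$ and~$2$ earn
  more than $3/5$. This profile is a $(4/5)$-well-supported Nash
  equilibrium.
  \qed
\end{proof}

\begin{theorem}
  \label{thm:three}
  A $(19/20)$-well-supported Nash equilibrium of any three-player game
  can be computed in polynomial time.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:three} to each~$r$, and assume that it returns
  the three profiles~$\pi^r$. Let $\varphi(r)\neq r$ be a player capped
  in~$\pi^r$. The map~$\varphi$ has a cycle of length two or three.

  If $\varphi(r)=s$ and $\varphi(s)=r$, let every player~$q$ use
  $(\pi^r_q+\pi^s_q)/2$. By Proposition~\ref{prop:contain}, this
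  prevents $r$ and~$s$ from exceeding $19/20$. The same holds for the
  third player if she is capped in $\pi^r$ or in~$\pi^s$. Otherwise she
  is supported in both, and the new profile well supports $1/20$ for
  her.

  If the cycle has length three, then every player~$p$ is capped in one
  of the three profiles, which we call~$\rho^p$. Let each player~$q$ use
  the average of the two strategies $\rho^p_q$ with $p\neq q$. This
  profile $(1/2)$-contains the scenario of~$p$ in~$\rho^p$ for
  every~$p$, so it prevents all players from exceeding $19/20$.
  \qed
\end{proof}

\subsection{Polymatrix games}

In a \emph{polymatrix game} the players are the vertices of a graph, and
$u_p(a,b)=\sum_q A_{pq}(a,b_q)$, where $q$ ranges over the neighbours
of~$p$. The input consists of the matrices~$A_{pq}$. As before, we
assume that $u_p\in[0,1]$ at every pure profile. Because the payoffs are
additive, a player can guard against all her opponents at once, and no
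player has to be exempted.

\begin{theorem}
  \label{thm:poly}
  Given a polymatrix game with payoffs in $[0,1]$ on a graph of maximum
  degree $\Delta\geq 1$, one can compute in polynomial time an
  $\varepsilon$-well-supported Nash equilibrium with
  $\varepsilon=1-\frac{1}{10(\Delta+1)}$.
\end{theorem}

\begin{proof}
  Put $L_{pq}(a,b)=\max_{b'}A_{pq}(a,b')-A_{pq}(a,b)$ and
  $\lambda_p(a)=1-\sum_q\max_{b'}A_{pq}(a,b')$. Both are non-negative.
  We extend the loss to arbitrary non-negative vectors $\mu_q$ by
  \[
  \ell_p(a,\mu)=\lambda_p(a)+\sum_q\sum_b L_{pq}(a,b)\,\mu_q(b).
  \]
  This function of~$\mu$ is monotone and subadditive, and it lies in
  $[0,1]$ if every~$\mu_q$ has total mass at most~$1$. Let $e$ denote
  the pure strategy~$1$.

  Initially all players are free. Each committed player~$q$ will have a
  mixed strategy~$r_q$, which never changes, and a vector
  $\mu_q\leq r_q$. For a profile~$w$ of the free players, let $(\mu,w)$
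  denote its combination with these vectors. For each free~$p$ we
  compute
  \[
  V_p=\min_r\max_w\ell_p\big(r,(\mu,w)\big),
  \]
  where $r$ ranges over her mixed strategies. This is a linear program,
  as the maximum splits over her neighbours.

  If some $V_p$ is at most $1/10$, we commit~$p$ and store a
  copy~$\mu^p$ of the current vectors of the previously committed
  players. We obtain~$r_p$ from an optimal~$r$ by rounding down to
  multiples of $1/(90n)$ and moving the remaining mass to~$e$. That mass
  is at most $1/90$, so
  \begin{equation}
    \label{eq:univ}
    \ell_p\big(r_p,(\mu^p,w)\big)\leq 1/9\qquad\text{for all } w.
  \end{equation}
  We then update every committed player~$q$, including~$p$. For
  $s\neq q$, let $z^q_s$ be $\mu^q_s$ if $s$ was committed before~$q$,
  let it be $e+r_s$ if $s$ was committed after~$q$, and let it be~$e$ if
  $s$ is free. Set
  \[
  \mu_q(a)=
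  \begin{cases}
    r_q(a) & \text{if } \ell_q(a,z^q)\leq 4/9,\\
    0 & \text{otherwise.}
  \end{cases}
  \]
  Over time $z^q$ only increases, so $\mu_q$ only decreases. Moreover,
  $z^q$ is at most a sum of two arrays of the form $(\mu^q,w)$. Thus
  (\ref{eq:univ}) gives $\ell_q(r_q,z^q)\leq 2/9$, and by Markov's
  inequality $\mu_q$ always has mass at least $1/2$.

  We repeat this step until $V_p>1/10$ for every free~$p$. There are at
  most~$k$ steps, and the rounding keeps all numbers short. By the
  minimax theorem, we can then compute for each free~$p$ a
  profile~$w^p$ of the free players with $\ell_p(a,(\mu,w^p))>1/10$ for
  all~$a$. The output~$x$ is as follows. A committed player~$q$ uses
  $\mu_q$ scaled to mass~$1$, so that $\mu_q\leq x_q\leq 2\mu_q$. A free
  player~$q$ puts weight $1/(\Delta+1)$ on $w^p_q$ for each free
  neighbour~$p$, and the remaining weight, at least $1/(\Delta+1)$,
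  on~$e$.

  If $p$ is free, then for every~$a$,
  \[
  \ell_p(a,x)\geq\frac{\ell_p(a,(\mu,w^p))}{\Delta+1}
  >\frac{1}{10(\Delta+1)},
  \]
  and Proposition~\ref{prop:pe} applies. Now let $p$ be committed and
  let $a\in\supp(x_p)$. Let $x'$ be~$x$ with the strategies of the free
  players replaced by~$e$. Then $x'_s\leq 2z^p_s$ for all $s\neq p$; for
  players committed before~$p$ this uses $\mu_s\leq\mu^p_s$. Hence
  $\ell_p(a,x')\leq 8/9$. The profile~$x$ is a convex combination of two
  profiles, one of which is~$x'$ with weight $1/(\Delta+1)$. Since
  $u_p(a,\cdot)$ is affine in the whole profile and non-negative, we get
  $u_p(a,x)\geq 1/(9(\Delta+1))$, and Proposition~\ref{prop:ws} applies.
  \qed
\end{proof}

\section{A lower bound for many players}

The \emph{exponential time hypothesis for PPAD}~\cite{BPR16} states that
End-of-Line instances of size~$s$ require time
$2^{\widetilde\Omega(s)}$. Rubinstein~\cite{Rub16} proved under this
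hypothesis that, for some constant $\varepsilon_0>0$, finding an
$\varepsilon_0$-Nash equilibrium of an $n\times n$ bimatrix game with
payoffs in $[0,1]$ requires time $n^{\log^{1-o(1)}n}$. We may take
$\varepsilon_0$ to be rational.

\begin{theorem}
  \label{thm:lower}
  Assume the exponential time hypothesis for PPAD. There are constants
  $c>0$ and~$k_0$ such that, for every fixed $k\geq k_0$, no
  deterministic polynomial-time algorithm computes a
  $(1-2^{-ck})$-well-supported Nash equilibrium in all symmetric
  $k$-player games with payoffs in $\{0,1\}$.
\end{theorem}

\begin{proof}
  Given a bimatrix game $(R,C)$, define
  $S((i,j),(i',j'))=(R_{ij'}+C_{i'j})/2$, and extend~$S$ bilinearly to
  distributions on $[n]^2$. For such a distribution~$z$, let
  $f(a,z)=S(a,z)-S(z,z)$. Then $\max_a f(a,z)$ is the average of the two
  players' regrets when they use the marginals of~$z$.

  We construct a $k$-player game with pure strategies $[n]^2$. At a pure
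  profile $(a_1,\dots,a_k)$ with empirical distribution~$\hat z$,
  player~$p$ receives~$1$ if $f(a_p,\hat z)\geq\varepsilon_0/4$, and
  $0$ otherwise. The game is symmetric, and for fixed~$k$ it can be
  written down in polynomial time.

  Let $k\geq 32/\varepsilon_0$, let $x$ be any profile, and let
  $z=\frac1k\sum_q x_q$. Suppose that the marginals of~$z$ are not an
  $\varepsilon_0$-Nash equilibrium of $(R,C)$. Then some $a^+$ has
  $f(a^+,z)>\varepsilon_0/2$. Since $f(\cdot,z)$ has mean~$0$ under~$z$,
  there are also a player~$p$ and $a^-\in\supp(x_p)$ with
  $f(a^-,z)\leq 0$.

  Let $p$ play a fixed $a\in\{a^+,a^-\}$ while the others follow~$x$.
  The expectation of $S(a,\hat z)$ is within $1/k$ of $S(a,z)$. In
  $S(\hat z,\hat z)=k^{-2}\sum_{q,r}S(a_q,a_r)$, all but at most $3k$
  terms have expectation $S(x_q,x_r)$. So the expectation of
  $f(a,\hat z)$ is within $4/k\leq\varepsilon_0/8$ of $f(a,z)$.

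  Changing the strategy of one opponent changes $f(a,\hat z)$ by at most
  $3/k$. By McDiarmid's inequality~\cite{McD89}, it deviates from its
  expectation by at least~$t$ in a given direction with probability at
  most $\exp(-2t^2k/9)$. Take $t=\varepsilon_0/8$ and
  $c=\varepsilon_0^2/288$. Then
  \[
  u_p(a^+,x)-u_p(a^-,x)\geq 1-2\exp(-ck),
  \]
  which exceeds $1-2^{-ck}$ for all large~$k$. For such~$k$, every
  $(1-2^{-ck})$-well-supported Nash equilibrium therefore yields an
  $\varepsilon_0$-Nash equilibrium of $(R,C)$, and Rubinstein's theorem
  applies.
  \qed
\end{proof}

\end{document}
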